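# Dimension-Free Dvoretzky–Kiefer–Wolfowitz Inequalities for Density Estimators with Positive Definite or Spherical Epanechnikov Kernels

Claude

*Autonomous unpublished manuscript*

**Keywords:** kernel density estimator, uniform confidence band, Dvoretzky–Kiefer–Wolfowitz inequality, positive definite kernel, high density region

**Mathematics Subject Classification:** 62G07, 62G15, 60E15

**Abstract**

At a fixed point, the normalized deviation of a kernel density estimator from its mean has the distribution-free tail bound $2e^{-2\kappa^2}$. The uniform bound of Vogel and Seeger needs an additional summand in the deviation. We ask whether this summand can be replaced by a constant factor in front of the exponential, as for the empirical distribution function.

Under their assumptions alone it cannot. We give a condition on the high density regions of the kernel under which it can, and show that the exponent in this condition is sharp. The condition covers the spherical Epanechnikov kernel, with a factor that does not depend on the dimension. For continuous positive definite kernels the factor $e^5$ suffices. For squares of positive definite functions, such as the Gaussian kernel, the best factor valid for all sample sizes is exactly $e^2$ in every dimension. The results are applied to confidence sets for modes and high density regions.

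## 1 Introduction

Many decisions depend on features of an unknown density, such as its modes or level sets. If the density is replaced by an estimate, these features become uncertain as well. A bound for the uniform estimation error which holds for every sample size turns the estimated features into confidence sets. The size of these sets depends directly on the constants in the bound.

Let $f_n$ be a kernel density estimator on $\mathbb R^m$ with bandwidth $h_n$ and a kernel $K$ of oscillation $C_1$, see Section 2. We consider the normalized deviation

$$D_n:=\frac{\sqrt n\,h_n}{C_1}\sup_{z\in\mathbb R^m}|f_n(z)-\mathbb Ef_n(z)|.$$

Vogel and Seeger [21] provide a pointwise and a uniform concentration-of-measure result. Leaving the bias aside, the pointwise deviation has the tail bound $2e^{-2\kappa^2}$, while their uniform argument gives

$$P(D_n\ge\kappa+A)\le 2e^{-2\kappa^2}.\tag{1}$$

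Here $A$ is a normalized $L_1$ norm of the Fourier transform of $K$. The shift by $A$ multiplies the tail bound by a factor of order $e^{4A\kappa}$. For the empirical distribution function uniformity has no such price ([5], [15]). It is therefore natural to ask for which kernels

$$P(D_n\ge\kappa)\le Ce^{-2\kappa^2}\tag{2}$$

holds for all $\kappa$, $n$, bandwidths and densities, and whether $C$ has to grow with $m$.

The general results known to us do not answer this question. For classes with polynomial covering numbers, Talagrand [18] obtains the exponent $-2\kappa^2$ with a polynomial factor. Its degree is the entropy exponent and grows with $m$. For positive definite kernels, bounds for kernel mean embeddings are dimension-free ([19], [22]), as are the PAC-Bayesian bounds of [4]. They retain an additional summand or have a smaller exponent.

For bounded densities and small bandwidths, variance-adapted bounds have a better order than (1) or (2) ([7], [11], [16]). We do not improve those rates. Our subject is the distribution-free inequality.

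We show that (2) holds with a dimension-free constant for the spherical Epanechnikov kernel and its relatives. It holds with $C=e^5$ for all continuous positive definite kernels. For the Gaussian kernel, and for every kernel which is the square of a positive definite function, the smallest admissible constant is $C=e^2$. On the other hand, under the assumptions of [21] alone, the factor $e^{O(\kappa)}$ cannot be replaced by any prescribed factor $e^{o(\kappa)}$.

As a short example, take the Gaussian kernel. With probability at least $1-\eta$ the set

$$\Big\{z: f_n(z)\ge\delta-\frac{K(0)}{\sqrt n\,h_n}\sqrt{1+\tfrac12\log(1/\eta)}\Big\}$$

covers the level set $\{z:\mathbb Ef_n(z)\ge\delta\}$. Inequality (1) requires $1+\sqrt{\frac12\log(2/\eta)}$ in place of the last square root.

Section 2 contains the concentration-of-measure results and the assertions about their sharpness. Confidence bands and confidence sets are derived in Section 3. The proofs for Section 2 are given in Section 4.

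## 2 Concentration-of-Measure for the Kernel Density Estimator

Let $Z,Z_1,Z_2,\dots$ be i.i.d. in $\mathbb R^m$ with density $f_0$. In the notation of [21],

$$f_n(z)=\frac1{nh_n}\sum_{i=1}^nK\Big(\frac{z-Z_i}{h_n^{1/m}}\Big).$$

Throughout the paper $K$ is continuous and integrable, vanishes at infinity, and satisfies the first three of the following conditions. By $k$ we denote its Fourier transform.

- (K1) $K(u)=K(-u)$ for all $u$.
- (K2) $\int K(u)\,du=1$.
- (K3) $C_1:=\sup K-\inf K<\infty$.
- (K4) $C_2:=\int|k(u)|\,du<\infty$.

Under (K4), inequality (1) holds with $A=C_2/((2\pi)^mC_1)$. The best distribution-free tail bound is

$$\mathcal H_K(\kappa):=\sup_{n,\,h_n,\,f_0}P(D_n\ge\kappa),\qquad\kappa>0.$$

Let $M_\delta:=\{z:K(z)\ge\sup K-\delta C_1\}$ be the high density regions of the kernel itself, and let $\varepsilon_1,\varepsilon_2,\dots$ be independent symmetric signs. We consider three further conditions.

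- (KR) There is an $L<\infty$ such that for all $\delta>0$, $N\ge1$ and $x_1,\dots,x_N\in\mathbb R^m$
$$\mathbb E\sup_{z\in M_\delta}\sum_{j=1}^N\varepsilon_jK(z-x_j)\le LC_1\,\delta^{1/2}\sqrt N.$$
- (KP) $K$ is positive definite, i.e. $k\ge0$.
- (KS) $K=|G|^2$ for a continuous positive definite function $G$.

(KS) implies (KP), and by (4) below (KP) implies (KR).

**Theorem 1 (Uniform Concentration-of-Measure)**

(i) *If (KR) is satisfied, then $\mathcal H_K(\kappa)\le C(L)e^{-2\kappa^2}$ for all $\kappa>0$, where $C(L)$ depends on $L$ only.*

(ii) *The kernels $K(u)=c_K(1-\|u\|_2^\alpha)_+^s$ with $0<\alpha\le2$ and $s\ge1$ satisfy (KR) with $L=4s$ in every dimension.*

Part (ii) includes the spherical Epanechnikov, biweight and triweight kernels. Condition (K4) is not required. The constant $C(L)$ from our proof is too large for numerical use, in contrast to the constants in the next two theorems.

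**Theorem 2 (Positive Definite Kernels)**
*If (KP) is satisfied, then $\mathcal H_K(\kappa)\le e^{5-2\kappa^2}$ for all $\kappa>0$.*

This applies to the triangular kernel and its products, and also to higher order kernels with $k\ge0$.

**Theorem 3 (Squares of Positive Definite Functions)**
*If (KS) is satisfied, then $\mathcal H_K(\kappa)\le e^{2-2\kappa^2}$ for all $\kappa>0$.*

Examples are the kernels proportional to $\exp(-\|u\|_2^\alpha)$ with $0<\alpha\le2$, or to $(1+\|u\|_2^2)^{-s}$ with $s>m/2$, as well as the logistic and Fejér kernels.

**Theorem 4 (Optimality of the Constants)**

(i) *For every kernel, $\mathcal H_K(\kappa)\ge P(|\xi|>\kappa)$, where $\xi\sim N(0,1/4)$. Hence the coefficient $2$ in the exponent of (2) cannot be increased.*

(ii) *If $K\ge0$, then (2) requires $C\ge e^2$.*

Thus Theorem 3 has the best constants for each kernel to which it applies. The example for (ii) has $n=1$, so smaller factors may be possible for large samples. The best factor for the whole class (KP) lies between $e^2$ and $e^5$; we do not know its value.

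Finally, we show that some additional condition is needed, and that the exponent $1/2$ in (KR) cannot be lowered.

**Theorem 5 (Failure under the Fourier Condition)**

(i) *Let $r$ be a function with $r(\kappa)/\kappa\to0$ as $\kappa\to\infty$. There is a nonnegative, exponentially decaying kernel on $\mathbb R^1$ which satisfies (K1)–(K4) and*
$$\limsup_{\kappa\to\infty}\mathcal H_K(\kappa)\,e^{2\kappa^2-r(\kappa)}=\infty.$$

(ii) *Let $0<\gamma<1/2$. There is a kernel as in (i), with $r=0$, which satisfies (KR) with $\delta^\gamma$ in place of $\delta^{1/2}$.*

These kernels meet all the conditions on the kernel listed in [21].

## 3 Applications

### 3.1 Confidence Bands

If $\mathcal H_K(\kappa)\le\eta$, then $f_n\pm C_1\kappa/(\sqrt nh_n)$ is a confidence band for $\mathbb Ef_n$ with level $1-\eta$. Under (KR), Theorems 1 and 4 show that the infimum of all such $\kappa$ is

$$\sqrt{\tfrac12\log(1/\eta)}+o(1),\qquad\eta\to0.$$

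This holds uniformly over all dimensions and all kernels with the same $L$.

For nonnegative positive definite kernels we have $A=1$. The table lists the resulting values of $\kappa$, rounded to two decimals.

| Bound | $\eta=0.05$ | $\eta=0.01$ |
|---|---|---|
| Inequality (1) | 2.36 | 2.63 |
| (1) without the factor 2 (one-sided bounded differences) | 2.22 | 2.52 |
| Theorem 2 | 2.00 | 2.19 |
| Theorem 3, under (KS) | 1.58 | 1.82 |
| Hoeffding's bound at a single point | 1.36 | 1.63 |

For a fixed bandwidth, Theorem 3 achieves a given width with about half as many observations as the second line.

### 3.2 Confidence Sets for High Density Regions and Modes

Suppose that $\sup_z|\mathbb Ef_n(z)-f_0(z)|\le b_n<\infty$. If $f_0$ is Hölder continuous with exponent $\alpha$ and constant $L_0$, one can take $b_n=L_0h_n^{\alpha/m}\int\|u\|^\alpha|K(u)|\,du$, provided the integral is finite [21, Lemma 2]. Put

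$$\beta_{n,\kappa}:=\frac{C_1\kappa}{\sqrt nh_n}+b_n,\qquad\Phi_0:=\sup f_0,\qquad\Phi_n:=\sup f_n.$$

The radius $\beta_{n,\kappa}$ has the form which [21] uses at a single point. We insert it into the relaxation argument of [21, Theorem 6].

**Theorem 6 (Relaxation)**
*With probability at least $1-\mathcal H_K(\kappa)$, simultaneously for all $t\in(0,1]$,*
$$\{z:f_0(z)\ge t\Phi_0\}\subset\{z:f_n(z)\ge t\Phi_n-(1+t)\beta_{n,\kappa}\}.$$

**Proof.** If $D_n<\kappa$, then $\sup|f_n-f_0|\le\beta_{n,\kappa}$. Hence $f_0(z)\ge t\Phi_0$ implies $f_n(z)\ge t\Phi_0-\beta_{n,\kappa}\ge t(\Phi_n-\beta_{n,\kappa})-\beta_{n,\kappa}$. □

The choice $t=1$ gives a confidence set for all global modes. Theorems 1–3 bound its error probability.

## 4 Proofs for Section 2

We quote three tools.

**Kearns–Saul Inequality** ([10], [2]). If $Y$ has values in $[0,1]$ and mean $q$, then for all real $t$

$$\log\mathbb Ee^{t(Y-q)}\le\tau(q)\frac{t^2}8,\qquad\tau(q):=\frac{2(1-2q)}{\log((1-q)/q)}.$$

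The references treat Bernoulli variables, and the general case follows by convexity. The function $\tau$, extended by continuity, is at most $1$ and increases on $[0,1/2]$. We have $\tau(1/7)<4/5$ and $\tau(1/4)<11/12$.

**Contraction Principle** ([13], proof of Theorem 4.12). If $F$ has Lipschitz constant $c$, $F(0)=0$, and $T\subset\mathbb R^N$ is bounded, then $\mathbb E\sup_{t\in T}\sum_j\varepsilon_jF(t_j)\le c\,\mathbb E\sup_{t\in T}\sum_j\varepsilon_jt_j$.

**Lieb–Tropp Inequality** ([20], Lemma 3.4). For independent bounded Hermitian matrices $X_i$ and a fixed Hermitian matrix $X_0$,

$$\mathbb E\operatorname{tr}\exp\Big(X_0+\sum_{i=1}^nX_i\Big)\le\operatorname{tr}\exp\Big(X_0+\sum_{i=1}^n\log\mathbb Ee^{X_i}\Big).$$

After rescaling the observations we can assume $h_n=1$. Define

$$Y_z(x):=\frac{K(z-x)-\inf K}{C_1}\in[0,1],\qquad S(z):=\sum_{i=1}^n\big(Y_z(Z_i)-\mathbb EY_z(Z)\big),$$

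and $\Lambda_z(t):=\log\mathbb Ee^{t(Y_z(Z)-\mathbb EY_z(Z))}$. Then $\sqrt nD_n=\sup_z|S(z)|$. These definitions do not require a density.

The kernel is bounded and uniformly continuous. Therefore almost sure convergence of the observations implies almost sure convergence of $D_n$. By Fatou's lemma, the supremum of $P(D_n>\kappa)$ over all densities equals its supremum over all finitely supported distributions. Moreover, $\sup_z$ is an increasing limit of maxima over finite sets.

Our upper bounds are continuous in $\kappa$. In the proofs of Theorems 1(i), 2 and 3 we may thus assume that $Z$ and $z$ range over a finite set $\mathcal X$. Since $|S(z)|\le n$, we may also assume $\kappa\le\sqrt n$. We put

$$\lambda:=\frac{4\kappa}{\sqrt n}\le4,\qquad a:=2\kappa^2=\frac{n\lambda^2}8,\qquad\text{so that}\quad\lambda\kappa\sqrt n=2a.\tag{3}$$

### 4.1 The General Condition

The first lemma is a mean-field bound in the spirit of [6] and [1]. Its proof uses sequential symmetrization [17] and a rejection coupling of the kind used in [9].

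**Lemma 1.** *Let $\emptyset\ne T\subset\mathcal X$ and suppose that $\mathbb E\max_{z\in T}\sum_{j=1}^N\varepsilon_jY_z(x_j)\le r\sqrt N$ for all $N$ and $x_1,\dots,x_N$. Then for $|t|\le4$*

$$\log\mathbb E\max_{z\in T}e^{tS(z)}\le n\max_{z\in T}\Lambda_z(t)+220\,|t|\,r\sqrt n.$$

**Proof of Lemma 1.** Let $\Phi:=\max_{z\in T}tS(z)$, and let $Q$ have density $e^\Phi/\mathbb Ee^\Phi$ with respect to the law of the sample. Denote by $Q_i$ the conditional law of $Z_i$ given $Z_1,\dots,Z_{i-1}$ under $Q$, and by $q_i$ its density with respect to $P_Z$. Changing one observation changes $\Phi$ by at most $4$, so $q_i\le e^4$.

We have $\log\mathbb Ee^\Phi=\mathbb E_Q[\Phi-\sum_i\int\log q_i\,dQ_i]$. By Jensen's inequality,

$$t\Big(\int Y_z\,dQ_i-\int Y_z\,dP_Z\Big)-\int\log q_i\,dQ_i\le\Lambda_z(t).$$

Hence

$$\log\mathbb Ee^\Phi-n\max_{z\in T}\Lambda_z(t)\le\mathbb E_Q\max_{z\in T}t\sum_i\Big(Y_z(Z_i)-\int Y_z\,dQ_i\Big)\le\mathbb E\max_{z\in T}t\sum_i\big(Y_z(Z_i)-Y_z(Z_i')\big).$$

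In the last term the pairs $(Z_i,Z_i')$ are drawn successively from $Q_i\otimes Q_i$. The last step is Jensen's inequality given $Z_1,\dots,Z_n$.

We generate these pairs by rejection. Take independent variables $V_j,V_j'\sim P_Z$, uniform variables $U_j$ on $[0,1]$, and signs $\varepsilon_j$. If $i-1<n$ pairs have been accepted before step $j$, accept when $U_j\le e^{-8}q_i(V_j)q_i(V_j')$. In that case let $(Z_i,Z_i')$ be $(V_j,V_j')$ if $\varepsilon_j=1$ and $(V_j',V_j)$ otherwise. The expected number of steps is $e^8n$. With $I_j$ the indicator of acceptance at step $j$, the last sum above equals

$$\sum_jI_j\varepsilon_j\big(Y_z(V_j)-Y_z(V_j')\big).$$

Divide the steps into blocks of length $N=3000n>e^8n$. On average at most two blocks are started, and whether a block is started is determined by the earlier blocks.

Fix a block, and condition on the earlier blocks and on all $V_j,V_j',U_j$. Then $I_j$ is a function of the signs preceding $\varepsilon_j$. Therefore the variables $\varepsilon_j':=(2I_j-1)\varepsilon_j$ of the block are again independent symmetric signs. Since $I_j\varepsilon_j=(\varepsilon_j+\varepsilon_j')/2$, the block contributes at most $2|t|r\sqrt N$ to the expected maximum. The total is at most $4|t|r\sqrt{3000n}\le220|t|r\sqrt n$. □

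**Proof of Theorem 1.** (i) As in [18], we sort the functions by their distance from the worst case in Hoeffding's inequality. Let $\delta(z)$ be the smallest $\delta\ge0$ with $P(Y_z(Z)\ge1-\delta)\ge1/4$.

Cutting at the height $1-\delta(z)$, we write $Y_z(Z)=(1-\delta(z))U+\delta(z)V$ with $U,V\in[0,1]$ and $\mathbb EV\le1/4$. The inequalities of Hölder and Kearns–Saul give

$$n\Lambda_z(\pm\lambda)\le a\big(1-\delta(z)+\tau(1/4)\delta(z)\big)\le a-a\delta(z)/12.$$

For $j=0,1,\dots$ and $x\in\mathcal X$ let

$$T_{j,x}:=\{z\in\mathcal X:\ j\le a\delta(z)<j+1,\ Y_z(x)\ge1-(j+1)/a\}.$$

For each $z$ there is a $j$ with $P(z\in T_{j,Z})\ge1/4$. Omitting empty sets, we obtain

$$\max_ze^{\pm\lambda S(z)}\le4\sum_j\sum_xP(Z=x)\max_{z\in T_{j,x}}e^{\pm\lambda S(z)}.$$

Since $T_{j,x}\subset x+M_{(j+1)/a}$, condition (KR) allows us to apply Lemma 1 with $r=L\sqrt{(j+1)/a}$. Because $\lambda\sqrt n=\sqrt{8a}$, this yields

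$$\mathbb E\max_{z\in T_{j,x}}e^{\pm\lambda S(z)}\le\exp\big(a-j/12+623L\sqrt{j+1}\big).$$

Consequently $\mathbb E\max_ze^{\lambda|S(z)|}\le C(L)e^a$, where

$$C(L):=8\sum_{j\ge0}\exp\big(623L\sqrt{j+1}-j/12\big)<\infty.$$

Markov's inequality and (3) give the bound $C(L)e^{-a}$.

(ii) A real positive definite function $H$ has a representation $H(z-x)=\langle e_z,e_x\rangle$ in a Hilbert space. Subtracting the centered term $\sum_j\varepsilon_j\langle e_0,e_{x_j}\rangle$ and using the Cauchy–Schwarz inequality, we get for every nonempty set $M$

$$\mathbb E\sup_{z\in M}\sum_{j=1}^N\varepsilon_jH(z-x_j)\le\Big(2NH(0)\sup_{z\in M}\big(H(0)-H(z)\big)\Big)^{1/2}.\tag{4}$$

The function $H(u)=\exp(-\|u\|_2^\alpha)$ is positive definite. We have $K/C_1=F\circ H$, where $F(t)=(1+\log t)_+^s$ has Lipschitz constant at most $es$ on $[0,1]$. For $z\in M_\delta$,

$$1-H(z)\le\min(\|z\|_2^\alpha,1)\le1-K(z)/C_1\le\delta.$$

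The contraction principle and (4) give (KR) with $L=\sqrt2\,es\le4s$. □

### 4.2 Positive Definite Kernels

We use Gaussian perturbations as in [4], with a mixing measure that depends on $P_Z$, cf. [3]. The perturbations are centered at the origin and at the feature vectors of the points in the support. The next lemma shows that these centers suffice.

**Lemma 2.** *Let $Y$ have values in $[0,1]$, let $0<|t|\le4$ and $a=nt^2/8\ge5$. Then*

$$\big(\mathbb Ee^{t(Y-\mathbb EY)}\big)^n\le2.3\,e^{a/4}+4\,\mathbb Ee^{a(3Y-1)/2}.$$

**Proof of Lemma 2.** We may assume $\mathbb EY>0$. First we reduce to two-point distributions. For $y\in[\mathbb EY,1]$ let $Y^{(y)}$ have values in $\{0,y\}$ and mean $\mathbb EY$. By convexity, $\mathbb Ee^{tY}$ lies between the values of $\mathbb Ee^{tY^{(y)}}$ at the two endpoints. Hence we can fix $y$ with $\mathbb Ee^{tY^{(y)}}=\mathbb Ee^{tY}$.

Let $b:=3a/2>|t|$. Choose $c_0,c_1,c_2$ such that

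$$\psi(u):=e^{bu}-c_0-c_1u-c_2e^{tu}$$

satisfies $\psi(0)=\psi(y)=\psi'(y)=0$. This is possible because a nontrivial combination of $1,u,e^{tu}$ has at most two zeros, counted with multiplicity. Counted in the same way, $\psi''$ has at most one zero, so $\psi$ has at most three. Since $\psi(u)\to\infty$ as $u\to\infty$, it follows that $\psi\ge0$ on $[0,\infty)$.

Thus $\mathbb E\psi(Y)\ge0=\mathbb E\psi(Y^{(y)})$, which means $\mathbb Ee^{bY}\ge\mathbb Ee^{bY^{(y)}}$. It therefore suffices to treat $Y^{(y)}$.

Put $q:=P(Y^{(y)}=y)$, $\tau:=\tau(q)$ and $x:=e^{ay^2}\ge1$. By the Kearns–Saul inequality the left-hand side of the assertion is at most $x^\tau$. For $y\le1/2$ this is at most $e^{a/4}$. For $y\ge1/2$ we have $y^2\le(3y-1)/2$. Since $2.3e^{a/4}>8$, it remains to show

$$x^\tau\le8+4qx.\tag{5}$$

This is clear for $q\ge1/4$. For $q<1/4$ write $u:=qx$, so that $x^\tau=q^{-\tau}u^\tau$. The definition of $\tau$ gives

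$$q^{-\tau}=e^{2-4q}(1-q)^{-\tau}\le e^{2-4q}/(1-q).$$

The last expression decreases in $q$. It is at most $e^2<7.5$, and it is less than $5$ for $q\ge1/7$. This proves (5) for $u\le1$.

For $u\ge1$ we get $x^\tau\le7.5u^{4/5}$ if $q\le1/7$, and $x^\tau\le5u^{11/12}$ otherwise. The weighted arithmetic-geometric mean inequality gives

$$8+4u\ge40^{1/5}(5u)^{4/5}\ge7.5u^{4/5},\qquad8+4u\ge96^{1/12}(48u/11)^{11/12}\ge5u^{11/12}.\qquad\square$$

**Proof of Theorem 2.** The assertion is trivial for $a<5$, so let $a\ge5$. By (KP) there are vectors $e_x\in\mathbb R^d$, $x\in\mathcal X$, with $\langle e_z,e_x\rangle=K(z-x)/C_1$. Since $K(0)=\sup K$ and $\inf K\le0$,

$$\|e_z\|^2\le1,\qquad\|e_z-e_x\|^2=2(1-Y_z(x)).\tag{6}$$

Let $g$ be a standard normal vector independent of the sample, and let $\sigma^2:=16/(3n)$. For $\theta,c\in\mathbb R^d$ define

$$\ell(\theta):=\sum_{i=1}^n\langle\theta,e_{Z_i}\rangle-n\log\mathbb Ee^{\langle\theta,e_Z\rangle},\qquad W(c):=\mathbb E_ge^{\ell(c+\sigma g)}.$$

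Then $\mathbb EW(c)=1$ and $\ell(te_z)=tS(z)-n\Lambda_z(t)$. Concavity of the logarithm and (6) give

$$\mathbb E_g\ell(\theta+\sigma g)\ge\ell(\theta)-n\sigma^2/2=\ell(\theta)-8/3.$$

Shifting the normal distribution and applying Jensen's inequality, we find for all $\theta$ and $c$

$$W(c)=\mathbb E_g\exp\Big(\ell(\theta+\sigma g)-\frac{\langle\theta-c,g\rangle}\sigma-\frac{\|\theta-c\|^2}{2\sigma^2}\Big)\ge\exp\Big(\ell(\theta)-\frac83-\frac{\|\theta-c\|^2}{2\sigma^2}\Big).\tag{7}$$

Now consider

$$W^*:=2.3\,W(0)+4\sum_xP(Z=x)\big(W(\lambda e_x)+W(-\lambda e_x)\big).$$

Its expectation is $10.3<e^{7/3}$.

Suppose that $|S(z)|\ge\kappa\sqrt n$ for some $z$. Choose $t=\pm\lambda$ with $tS(z)\ge2a$. We apply (7) with $\theta=te_z$ and the centers $c=0$ and $c=te_x$. Since $\lambda^2/(2\sigma^2)=3a/4$, relation (6) yields

$$W^*\ge e^{2a-n\Lambda_z(t)-8/3}\Big(2.3\,e^{-3a/4}+4\sum_xP(Z=x)e^{-3a(1-Y_z(x))/2}\Big).$$

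By Lemma 2 the bracket is at least $e^{n\Lambda_z(t)-a}$. Hence $W^*\ge e^{a-8/3}$. By Markov's inequality this event has probability at most $e^{5-a}$. □

### 4.3 Squares of Positive Definite Functions

Under (KS) the estimator is a quadratic form in an average of projections, a representation also used in [8]. Theorem 3 will follow from a matrix inequality.

**Proposition.** *Let $A_1,\dots,A_n$ be i.i.d. positive semidefinite Hermitian matrices of trace one with mean $\rho$. Then, in the operator norm,*

$$P\Big(\Big\|\sum_{i=1}^n(A_i-\rho)\Big\|\ge\kappa\sqrt n\Big)\le e^{2-2\kappa^2}.$$

The closest result we know is the operator Bennett inequality of Martinez-Taboada and Ramdas [14], whose proof also uses the trace of $\cosh-1$. Here it gives $8\exp(-\frac n4h(4\kappa/\sqrt n))$ with $h(u)=(1+u)\log(1+u)-u$. This tends to $8e^{-2\kappa^2}$ for fixed $\kappa$, but it is not bounded by a multiple of $e^{-2\kappa^2}$ uniformly in $n$. For diagonal matrices the Proposition sharpens the distribution-free benchmark in [12] for estimating a discrete distribution in the maximum norm.

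Let $\mu_p(t):=e^{-tp}(1+(e^t-1)p)$ be the moment generating function of a centered Bernoulli variable.

**Lemma 3.** *If $0<\lambda\le4$, $a=n\lambda^2/8\ge2$ and $p\in[0,1]$, then*

$$\Delta_n(p):=\mu_p(\lambda)^n+\mu_p(-\lambda)^n-2\le p\,e^{2+a}(1-e^{-2a})^2.$$

**Proof of Lemma 3.** Let $\tau>0$ with $\tau\ge\tau(p)$. Then $1\le\mu_p(\pm\lambda)\le e^{\tau\lambda^2/8}$. The functions $1+v+\dots+v^{n-1}$ and $(\cosh v-1)/v^2$ increase for $v>0$. Hence, for $p\le1/2$ and $s\ge1-p$,

$$\Delta_n(p)\le\Delta_1(p)\,\frac{e^{\tau a}-1}{e^{\tau\lambda^2/8}-1},\qquad\Delta_1(p)\le2p(1-p)\,\frac{\cosh(\lambda s)-1}{s^2}.\tag{8}$$

For $p\ge1/2$ we simply have $\Delta_n(p)\le2(e^a-1)\le4p(e^a-1)$.

For $1/7\le p\le1/2$ we use (8) with $\tau=1$ and $s=\sqrt3/2>6/7$. Comparison of power series shows $\cosh v-1\le3(e^{v^2/6}-1)$. Thus $\Delta_n(p)\le8p(1-p)(e^a-1)\le7p(e^a-1)$.

In both cases the assertion follows from $7<e^2$ and $1-e^{-a}\le(1-e^{-2a})^2$.

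For $p\le1/7$ we use (8) with $\tau=4/5$ and $s=1$. This gives $\Delta_n(p)\le p\,U(\lambda)V(a)\,e^a(1-e^{-2a})^2$, where

$$U(\lambda):=\frac{2(\cosh\lambda-1)}{e^{\lambda^2/10}-1},\qquad V(a):=\frac{e^{4a/5}-1}{e^a(1-e^{-2a})^2}.$$

Since $U(4)V(2)=e^2$, it suffices to show that $U$ increases on $(0,4]$ and $V$ decreases on $[2,\infty)$.

With $v=\lambda^2/10$ we have

$$\frac\lambda2(\log U)'(\lambda)=\frac\lambda2\coth\frac\lambda2-\frac v{1-e^{-v}}.$$

The first term is concave in $v$, because $u\coth u=1+\sum_{j\ge1}2u^2/(u^2+j^2\pi^2)$. The subtracted term equals $\frac v2+\frac v2\coth\frac v2$ and is convex. The difference tends to $0$ as $v\to0$, and at $\lambda=4$ it exceeds $2.07-2.01$. Hence it is nonnegative in between.

Finally,

$$(\log V)'(a)=\Big(\frac{0.8}{1-e^{-0.8a}}-1\Big)-\frac4{e^{2a}-1}.$$

The bracket is negative for $a\ge2.1$. On $[2,2.1]$ it is below $0.003$, while the subtracted term exceeds $0.06$. □

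**Proof of the Proposition.** Let $T:=\sum_i(A_i-\rho)$. Since $\|T\|\le n$, we may assume $1\le\kappa\le\sqrt n$ and use (3). Let $p_j$ be the eigenvalues of $\rho$; they sum to one.

For real $t$ we have $\mathbb Ee^{tA_1}\preceq I+(e^t-1)\rho$. The matrix logarithm and $\operatorname{tr}\exp$ are monotone in the semidefinite order. Therefore the Lieb–Tropp inequality with $X_0=-nt\rho$ gives $\mathbb E\operatorname{tr}e^{tT}\le\sum_j\mu_{p_j}(t)^n$. By Markov's inequality and Lemma 3,

$$P(\|T\|\ge\kappa\sqrt n)\le\frac{\mathbb E\operatorname{tr}(e^{\lambda T}+e^{-\lambda T}-2I)}{2\cosh(2a)-2}\le\frac{\sum_j\Delta_n(p_j)}{e^{2a}(1-e^{-2a})^2}\le e^{2-a}.\qquad\square$$

**Proof of Theorem 3.** Under (KS) we have $\inf K=0$ and $C_1=K(0)=G(0)^2$. Choose unit vectors $e_x\in\mathbb C^d$, $x\in\mathcal X$, with $e_z^*e_x=G(z-x)/G(0)$. Put $A_i:=e_{Z_i}e_{Z_i}^*$. Then $Y_z(Z_i)=e_z^*A_ie_z$, so $|S(z)|\le\|\sum_i(A_i-\rho)\|$ for all $z$. The Proposition applies. □

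### 4.4 Lower Bounds

**Proof of Theorem 4.** (i) Given $\epsilon\in(0,1)$, choose $u_1,u_2$ with $K(u_1)-K(u_2)\ge(1-\epsilon)C_1$. Let $Z$ be uniform on $\{u_1,u_2\}$. The central limit theorem for $S(0)$ gives $\liminf_nP(D_n>\kappa)\ge P((1-\epsilon)|\xi|>\kappa)$. Now let $\epsilon\to0$.

(ii) Take $n=1$ and a density $f_0\le\epsilon C_1$. Then $\sup f_1=C_1$ and $\mathbb Ef_1\le\epsilon C_1$, so $D_1\ge1-\epsilon$. Hence $\mathcal H_K(\kappa)=1$ for all $\kappa<1$, which forces $C\ge e^2$. □

The counterexamples are built from nonnegative functions of bounded Fourier norm whose translates can single out any sample. For odd $n$ let $\pi_n:=2^{1-n}\binom{n-1}{(n-1)/2}$. Then $\sqrt n\,\pi_n\to\sqrt{2/\pi}$.

**Lemma 4.** *Let $n$ be odd, let $i$ range over $\{1,\dots,n^2\}$, and let $B$ range over the $n$-element subsets of this set. There are points $x_i,z_B\in[0,1/n]$ and continuous even positive definite functions $H_0,\dots,H_6:\mathbb R\to[0,1]$ with $H_l(0)=1$ and $H_l\ge H_0$, such that a combination $g=\sum_{l=1}^6c_lH_l$ with $\sum_l|c_l|\le20$ satisfies*

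$$0\le g\le3,\qquad g(z_B-x_i)=\tfrac14\pi_n\mathbf 1_{\{i\in B\}}.$$

**Proof of Lemma 4.** Let $J$ consist of all indices $i$ and all sets $B$. Assign distinct primes $p_j\ge n$ to the $j\in J$, and let $R$ be their product. For an integer $y$ let $J(y):=\{j:p_j\nmid y\}$. Denote by $\ell_1(y)$ and $\ell_2(y)$ the numbers of indices and of sets in $J(y)$.

For a random subset $\Omega$ of $J$, the function $y\mapsto P(J(y)\subset\Omega)$ is an average of indicators of subgroups of $\mathbb Z$. It is therefore positive definite, and it dominates $\mathbf 1_{R\mathbb Z}$. The functions $\mathbf 1_{R\mathbb Z}$, $1$, $2^{-\ell_1}$, $4^{-\ell_1}$, $2^{-\ell_2}$ and $4^{-\ell_2}$ arise in this way by including the elements independently.

Define one more function $\chi$ of this form. Include each index independently with probability $1/2$, and include $B$ if the majority of its elements are included. If $J(y)=\{i,B\}$, then $\chi(y)=\frac14+\frac14\pi_n\mathbf 1_{\{i\in B\}}$. Put

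$$g:=\chi-\tfrac14+(1-2^{1-\ell_1})^2+(1-2^{1-\ell_2})^2.$$

Both squares vanish if $\ell_1=\ell_2=1$, and otherwise one of them is at least $1/4$. Hence $0\le g\le3$. Expanding the squares gives a combination of six functions with $\sum_l|c_l|\le20$.

We extend all these functions $c$ to $\mathbb R$ by linear interpolation. This preserves positive definiteness, since the interpolant at $u-v$ equals $\mathbb E\,c(\lfloor u+U\rfloor-\lfloor v+U\rfloor)$ for $U$ uniform on $[0,1]$. Finally, replace the argument $u$ by $Ru$, let $H_0$ correspond to $\mathbf 1_{R\mathbb Z}$, and put $x_i:=1/p_i$, $z_B:=1/p_B$. Then $J(R(z_B-x_i))=\{i,B\}$. □

**Proof of Theorem 5.** Let $w(u):=(1-|u|)_+$ and $0\le\delta_j\le4^{-j}$. For odd numbers $n_j$ to be chosen, take $g^{(j)}$ and $H_l^{(j)}$ from Lemma 4 and define

$$\tilde K(u):=w(u)\Big(1-\sum_{j\ge1}\delta_j\big(1-H_0^{(j)}(u)\big)\Big)+\sum_{j\ge1}4^{-j}\big[(wg^{(j)})(u-2j)+(wg^{(j)})(u+2j)\big].$$

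This function is even, continuous and exponentially decaying, and $0\le\tilde K\le1=\tilde K(0)$. It is a combination of $w$, with coefficient at most $1$, and of translates of the functions $wH_l^{(j)}$. The coefficients belonging to $j$ have absolute sum at most $41\cdot4^{-j}$.

The functions $w$ and $wH_l^{(j)}$ are integrable and positive definite with value $1$ at the origin. Their Fourier transforms therefore have $L_1$ norm $2\pi$. Thus $K:=\tilde K/\int\tilde K$ satisfies (K1)–(K4), and $Y_z(x)=\tilde K(z-x)$.

Fix $j$ and write $n=n_j$. Let $Z$ equal $0$ with probability $1/2$, and each point $x_i-2j$ with probability $1/(2n^2)$. Let $\nu$ be the number of observations at $0$, and choose $B$ containing the indices of all other observations. If $\nu\ge n/2$, then

$$S(z_B)\ge\Big(1-\delta_j-\frac1n\Big)\Big(\nu-\frac n2\Big)+4^{-j-1}\pi_n\Big(\Big(1-\frac1n\Big)(n-\nu)-\frac12\Big).$$

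The right-hand side does not involve the other $n_{j'}$. Divided by $\sqrt n$, it converges in distribution to $(1-\delta_j)\xi+s_j$, where $s_j:=4^{-j-1}/\sqrt{2\pi}$ and $\xi$ is the limit of $(\nu-n/2)/\sqrt n$. Given numbers $\kappa_j>s_j$, we can therefore choose the $n_j$ so large that

$$\mathcal H_K(\kappa_j)\ge\tfrac12P\big((1-\delta_j)\xi+s_j>\kappa_j\big)\qquad\text{for all }j.\tag{9}$$

We will use the standard bound $P(\xi>t)\ge c\,e^{-2t^2}/(1+t)$ for $t\ge0$, with an absolute constant $c>0$.

(i) Take $\delta_j=0$. For fixed $j$ the product $P(\xi+s_j>\kappa)e^{2\kappa^2-r(\kappa)}$ tends to infinity with $\kappa$. Choose $\kappa_j\ge j$ such that it exceeds $j$, and apply (9).

(ii) Take $\delta_j=4^{-j/\gamma}$ and $\kappa_j=s_j/(2\delta_j)$. Then $(\kappa_j-s_j)/(1-\delta_j)\le(1-\delta_j)\kappa_j$, so (9) gives

$$\mathcal H_K(\kappa_j)e^{2\kappa_j^2}\ge\frac{c\,e^{2\delta_j\kappa_j^2}}{2(1+\kappa_j)}.$$

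This tends to infinity, because $\delta_j\kappa_j^2$ is a constant multiple of $4^{j(1/\gamma-2)}$, whereas $\log\kappa_j=O(j)$.

It remains to verify the modified condition (KR). Let $\delta<1/4$ and $z\in M_\delta$. Since $\tilde K\le3/4$ outside $[-1,1]$, we have $1-w(z)\le\delta$ and $1-H_0^{(j)}(z)\le\delta/\delta_j$. Hence $1-(wH_l^{(j)})(z)\le\min(1,2\delta/\delta_j)$. Applying (4) to each term of $\tilde K$ and using $4^{-j}=\delta_j^\gamma$, we obtain

$$\mathbb E\sup_{z\in M_\delta}\sum_{i=1}^N\varepsilon_i\tilde K(z-y_i)\le\sqrt{2N}\Big(\sqrt\delta+41\sum_{j\ge1}\delta_j^\gamma\min\big(1,\sqrt{2\delta/\delta_j}\big)\Big)$$

for arbitrary points $y_1,\dots,y_N$. Splitting the sum at $\delta_j=\delta$ gives two geometric series, each of order $\delta^\gamma$. For $\delta\ge1/4$, inequality (4) with $M=\mathbb R$ gives a bound of order $\sqrt N$, which suffices. □
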